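# EXACT NON-CRITICAL RATES IN THE CENTRAL LIMIT THEOREM IN HÖLDER SPACES, AND MAJORIZING MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider normed sums of independent copies of a random field whose increments are bounded in $L_p$, $p>2$, by the distance of a compact Ahlfors $\theta$-regular space. Let $0\le\beta<1-\theta/p$. We prove that the Kantorovich distance to the Gaussian limit in the $\beta$-Hölder norm (the uniform norm if $\beta=0$) has the worst-case order
$$n^{-\min\{(1-\beta)/\theta,\ 1/2-1/p\}},$$
with no logarithmic factor, provided the two exponents are different. When they coincide, we determine only the power of $n$.

Off the critical exponent we also find the exact order in rectangle Hölder spaces, where a logarithm can appear. For the uniform norm on an arbitrary compact metric space we bound the rate by a majorizing measure integral.

The proofs rest on an analogue of Spencer's discrepancy theorem for couplings. In particular, for $p>4$, a normed sum of $n$ i.i.d. centered vectors in $\mathbb R^n$ with coordinates bounded in $L_p$ can be coupled with its Gaussian counterpart at bounded mean $\ell_\infty$ distance.

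## 1. Notations. Statement of problem. History.

Let $(X,d)$ be a compact metric space of diameter 1, with closed balls $B(x,r)$. For $0<\beta<1$ put
$$\|f\|_\beta=\sup_x|f(x)|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{d^\beta(x,y)}.$$
The separable Hölder space $H^o_\beta$ consists of the functions for which the last quotient tends to zero uniformly as $d(x,y)\to0$. We let $H^o_0=C(X)$, with the uniform norm.

For a random variable (r.v.) $\eta$ we write $|\eta|_p=(\mathbf E|\eta|^p)^{1/p}$. For a vector, $|v|$ is the Euclidean norm. The order of symmetric matrices is denoted by $\preceq$. Throughout,
$$2<p<\infty,\qquad \kappa=\frac12-\frac1p .$$

Let $\mathcal F_p$ be the class of centered random fields (r.f.) $\xi$ on $X$ with continuous paths such that
$$|\xi(x)|_p\le1,\qquad |\xi(x)-\xi(y)|_p\le d(x,y).\tag{1.1}$$
For independent copies $\xi_i$ of $\xi$, put $S_n=n^{-1/2}\sum_{i\le n}\xi_i$. Let $S_\infty$ be the centered Gaussian r.f. with the covariance of $\xi$.

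**Definition 1.1.** If $S_n$ and $S_\infty$ take values in a separable Banach space $E$, the *error in the Central Limit Theorem (CLT)* is the Kantorovich distance
$$\mathcal W_n(\xi;E)=\inf\mathbf E\|S_n-S_\infty\|_E ,$$
where the infimum is over all couplings. Equivalently, it is the supremum of $|\mathbf EF(S_n)-\mathbf EF(S_\infty)|$ over all 1-Lipschitz functionals $F$.

Ostrovsky and Sirota [16] study the CLT in Hölder spaces under (1.1) and a power lower bound for the measures of balls. They also introduce the rectangle Hölder spaces. Their results, like those of Heinkel [13] and of Račkauskas and Suquet [19], concern convergence and give no rate.

**Our purpose is to find the true order of the error under hypotheses of this kind, with no assumption on the covariance or on the smoothness of the distribution.**

**Definition 1.2.** For given $p$ and $n$, a *gauge* is a function on $[1,\infty)$ of one of two types:
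$$\text{(I)}\quad\psi(x)=n^{-\kappa}x^a,\qquad a>\max(1/p,\kappa);$$
$$\text{(II)}\quad\psi(x)=\min\{(x/n)^a,(x/n)^b\},\qquad 1/p<b\le a<\kappa .$$
Type (II) requires $p>4$.

Our main result, Theorem 4.1, concerns centered random sequences with $|\xi(j)|_p\le1$. For every gauge it gives a coupling such that
$$\mathbf E\sup_j\frac{|S_n(j)-S_\infty(j)|}{\psi(j)}\le C .$$
Sections 5–7 deduce the results stated in the abstract.

The rate $n^{-\kappa}$ for real r.v. is classical; see Sakhanenko [22]. For rates in Banach spaces see [17], and for couplings obtained by the methods of Zaitsev and Yurinskii see [5], [8]. Dyadic constructions for functions of finite-dimensional data were given by Rio [20] and by Cattaneo and Yu [9]. They assume a regular distribution, and their rates carry logarithmic factors.

High-dimensional bounds for the Euclidean cost are due to Zhai [24], Eldan, Mikulincer and Zhai [12], and Bonis [7]. Ruan [21] constructs a single coupling with a bound for each coordinate. The estimates of [10] compare probabilities of rectangles, which is a different metric. We know of no earlier determination of the order of $\mathcal W_n$ under (1.1).

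Bounds for individual coordinates do not suffice for this problem. For rough fields about $n$ coordinates matter equally, and a union bound over them loses a logarithmic factor. Spencer [23] removed the corresponding loss in discrepancy theory. A link between discrepancy and *lower* bounds for couplings was found by Beck [3].

We borrow two ideas. From [12] we take the embedding of each summand in a martingale, followed by a comparison of the random and the mean covariance at each instant. From [1], [2], [18] we take a barrier potential that controls a maximum. Here the potential steers the Gaussian martingale so as to protect the coordinates whose error is currently large. These coordinates depend on the sample, so the covariance comparison must hold for all weights simultaneously. Lemma 3.1 provides this and is the main technical step.

The constants $C,c>0$ depend only on the exponents and, in Section 6, on the regularity constants of $X$. They never depend on $n$, on the number of coordinates, or on the law of $\xi$.

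## 2. Couplings of Gaussian vectors. Auxiliary facts.

Let $\eta_1,\dots,\eta_n$ be independent fair signs. We use two standard facts [15].

* *Kahane–Khintchine inequality.* If $\zeta=|\sum_i\eta_ix_i|^2$ with Euclidean vectors $x_i$, then $|\zeta|_k\le C_k\mathbf E\zeta$ for $1\le k<\infty$.
* *Talagrand's inequality.* If $F$ is convex and $\lambda$-Lipschitz on $\mathbb R^n$, then $\mathbf P(|F(\eta)-\mathbf EF(\eta)|>t)\le Ce^{-ct^2/\lambda^2}$.

The second fact implies that any $M\ge1$ such functions satisfy
$$\mathbf E\max_{l\le M}F_l^2\le2\max_{l\le M}\mathbf EF_l^2+C\lambda^2\log M.\tag{2.1}$$

All matrices in this section have size $2n\times2n$. Put
$$D=\operatorname{diag}(\eta_1,\dots,\eta_n,-\eta_1,\dots,-\eta_n).$$
For fixed $D$ and $H\succeq0$, define
$$\delta(H)=\inf\mathbf E\langle H(g_+-g_-),\,g_+-g_-\rangle,$$
where the infimum is over couplings of $g_\pm\sim N(0,I\pm D)$.

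**Lemma 2.1.** *Fix $D$, and let $T+T^\top=2D$. There is a coupling of $g_+$ and $g_-$ such that, for all $y$,*
$$\mathbf E\langle y,g_+-g_-\rangle^2\le4\min(|Ty|^2,|y|^2).$$

**Proof.** Let $g\sim N(0,I)$. The vector $(I\pm T^\top/2)g$ has covariance $I\pm D+T^\top T/4$. On an extended probability space it is therefore equal to $g_\pm+\zeta_\pm$, where $g_\pm\sim N(0,I\pm D)$ and $\zeta_\pm\sim N(0,T^\top T/4)$. Thus $|\langle y,g_\pm-g\rangle|_2\le|Ty|$, which gives the first bound. The second holds for every coupling, because the two covariances add up to $2I$. $\square$

Let $H\succeq0$ have eigenvalues $h_k$. In an orthonormal eigenbasis of $H$ define
$$(T_H)_{kl}=\frac{2h_k}{h_k+h_l}D_{kl},$$
with the fraction read as 1 if $h_k=h_l=0$. Then $T_H+T_H^\top=2D$. For $H\succ0$ this is the solution of the Lyapunov equation familiar from Gaussian transport [6]:
$$T_H=2\int_0^\infty He^{-tH}De^{-tH}\,dt .\tag{2.2}$$
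Put also
$$R_H=H(I+H)^{-1},\qquad f(H)=\operatorname{tr}(R_HDR_HD)=\|R_H^{1/2}DR_H^{1/2}\|_{HS}^2 .$$

**Lemma 2.2.** *The function $f$ is increasing for $\preceq$ and bounded by $2n$. It satisfies $f(tH)\le t^2f(H)$ for $t\ge1$. Moreover, for $H,H'\succeq0$,*
$$f(H+H')\le f(H)+2\min(\operatorname{tr}H',\operatorname{rank}H'),\tag{2.3}$$
$$\delta(H)\le32\int_0^\infty f(H/\lambda)\,d\lambda.\tag{2.4}$$

**Proof.** The map $H\mapsto R_H=I-(I+H)^{-1}$ is increasing, $0\preceq R_H\preceq I$, and $R_{tH}\preceq tR_H$. This gives the first three claims.

The matrix
$$U=R_{H+H'}-R_H=(I+H)^{-1}H'(I+H+H')^{-1}$$
satisfies $0\preceq U\preceq I$. Its rank and trace are at most those of $H'$. Since
$$f(H+H')-f(H)=\operatorname{tr}\big(UD(R_{H+H'}+R_H)D\big)\le2\operatorname{tr}U,$$
we obtain (2.3).

By Lemma 2.1, working in the eigenbasis,
$$\delta(H)\le4\operatorname{tr}(T_HHT_H^\top)=8\sum_{k,l}\frac{h_kh_l}{h_k+h_l}D_{kl}^2\le8\sum_{k,l}\min(h_k,h_l)D_{kl}^2 .$$
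For $\lambda\le\min(h_k,h_l)$, the coefficient of $D_{kl}^2$ in $f(H/\lambda)$ is at least $1/4$. This proves (2.4). $\square$

**Lemma 2.3.** *Let $Q\succ0$ and $y$ be non-random, with $yy^\top\preceq Q$, and let $0\le\tau<1$. Then*
$$\mathbf E|Q^{\tau/2}T_Qy|^2\le C_\tau\,|y|^{2\tau}\max_iQ_{ii},$$
*where the diagonal is taken in the standard basis $(e_i)$.*

**Proof.** Let $T^{(i)}$ be the integral (2.2) for $Q$, with $e_ie_i^\top$ in place of $D$. The left side is at most $2\sum_{i\le2n}|Q^{\tau/2}T^{(i)}y|^2$.

Let $(q_k,\phi_k)$ be the eigenvalues and orthonormal eigenvectors of $Q$, and put $y_i(t)=\langle e_i,e^{-tQ}y\rangle$. The Cauchy–Schwarz inequality with weight $t^\tau$ gives
$$|Q^{\tau/2}T^{(i)}y|^2=4\sum_kq_k^{2+\tau}\langle e_i,\phi_k\rangle^2\Big(\int_0^\infty e^{-tq_k}y_i(t)\,dt\Big)^2\le C_\tau Q_{ii}\int_0^\infty t^{-\tau}y_i(t)^2\,dt .$$
The sum over $i$ of the last integrals equals $C'_\tau\langle Q^{\tau-1}y,y\rangle$. By Hölder's inequality,
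$$\langle Q^{\tau-1}y,y\rangle\le|y|^{2\tau}\langle Q^{-1}y,y\rangle^{1-\tau}.$$
Finally, $yy^\top\preceq Q$ means that $\langle Q^{-1}y,y\rangle\le1$. $\square$

We also need a truncation. Let $\|v\|_{\ell_p}\le\sigma$, $\omega>0$ and $K\ge1$. Separating the entries of $v$ whose modulus exceeds $K\sigma\omega^{1/p}$, we obtain
$$v=\sigma\omega^{-\kappa}(y+z),\qquad\|y\|_\infty^2\le K^2\omega,\qquad|z|^2\le K^{2-p}.\tag{2.5}$$

## 3. Comparison of covariances, uniformly over weights.

Below, $w=(w_j)_{j\le N}$ runs over all probability vectors. The supremum over $w$ stands inside the expectation.

**Lemma 3.1.** *Let $p>4$ and $1/p<1/s<\kappa$. Suppose that non-random vectors $v_1,\dots,v_N\in\mathbb R^{2n}$ satisfy*
$$n^\kappa\|v_j\|_{\ell_p}\le\max\{(n/j)^{1/s},(n/j)^{1/p}\}.\tag{3.1}$$
*Put $H_w=\sum_jw_j(nw_j)^\varepsilon v_jv_j^\top$. There is $\varepsilon_0=\varepsilon_0(p,s)>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
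$$\mathbf E\sup_w\delta(H_w)\le C(p,s).$$

**Proof.** By (2.4),
$$\delta(H_w)\le\frac{32}n\int_0^\infty f(nH_w/L)\,dL .$$
Since $f\le2n$, it is enough to prove that
$$\mathbf E\sup_wf(nH_w/L)\le CnL^{-1-c},\qquad L\ge1.\tag{3.2}$$

Choose $0<\mu<1$ with $\mu\kappa>1/s$. Fix $L\ge1$ and put
$$\tau=2\Big(\kappa-\frac1{s\mu}\Big)\in(0,1),\qquad\rho=\frac{\tau^2}{48},\qquad\Lambda=L^{\tau/4},\qquad K=L^\rho .$$
Then $1\le K\le\Lambda\le\sqrt L$.

The plan is to remove the indices that are negligible by (2.3), and to dominate the rest by a matrix that depends on $w$ only through a small set $J$. A concentration inequality then allows us to take the maximum over $J$.

*Step 1. Reduction.* Let
$$\mathcal I=\{j\le N:\ n/(LK)<j\le nK\},\qquad J=J(w)=\{j\in\mathcal I:\ nw_j>L/\Lambda\}.$$
The set $J$ has at most $n\Lambda/L$ elements. For $j\in\mathcal I$ define
$$u_j=\max\{1,(n/j)^\mu\}\ \ (j\notin J),\qquad u_j=\max\{\sqrt L,(n/j)^\mu\}\ \ (j\in J).$$
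Then
$$1\le u_j\le LK,\qquad\sum_{j\in\mathcal I}u_j\le CnK,\qquad n^\kappa\|v_j\|_{\ell_p}\le u_j^{1/(s\mu)} .$$
Apply (2.5) with $\sigma=n^{-\kappa}u_j^{1/(s\mu)}$ and $\omega=u_j/n$. We get
$$v_j=u_j^{-\tau/2}(y_j+z_j),\qquad\|y_j\|_\infty^2\le K^2u_j/n,\qquad|z_j|^2\le K^{-2}.\tag{3.3}$$
The objects $u_j,y_j,z_j$ depend on $w$ only through $J$. Set
$$H_w^*=\frac nL\sum_{j\in\mathcal I,\ nw_j\le LK}w_ju_j^{-\tau}y_jy_j^\top .$$

The indices with $nw_j>LK$ or $j\le n/(LK)$ contribute to $H_w$ a matrix of rank at most $2n/(LK)$. All the other indices satisfy $(nw_j)^\varepsilon\le L^{2\varepsilon}$. If $j>nK$, then
$$|v_j|^2\le(2n)^{2\kappa}\|v_j\|_{\ell_p}^2\le4K^{-2/p}.$$
If $j\in\mathcal I$, then $v_jv_j^\top\preceq2u_j^{-\tau}(y_jy_j^\top+z_jz_j^\top)$. We now apply Lemma 2.2, using the rank bound for the first group of indices, and the trace bound for $j>nK$ and for the vectors $z_j$. This gives
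$$f(nH_w/L)\le4L^{4\varepsilon}f(H_w^*)+C\frac nLL^{2\varepsilon}K^{-2/p}.\tag{3.4}$$

*Step 2. The mean for a fixed set $J$.* For a set $J$ that arises from some $w$, define
$$F_J=\sup_{w:\,J(w)=J}f(H_w^*)^{1/2},\qquad Q=I+\sum_{j\in\mathcal I}y_jy_j^\top .$$
The matrix $Q$ is non-random, and $Q_{ii}\le CK^3$ by (3.3).

The coefficient of $y_jy_j^\top$ in $H_w^*$ is at most $1/\Lambda$ when $j\notin J$. When $j\in J$, it is at most $KL^{-\tau/2}=K/\Lambda^2\le1/\Lambda$. Hence $H_w^*\preceq Q/\Lambda$, and $R=R_{H_w^*}$ satisfies both
$$R\preceq R_{Q/\Lambda}\preceq(Q/\Lambda)^\tau\qquad\text{and}\qquad R\preceq H_w^* .$$
The matrix $R^{1/2}DR^{1/2}$ is the symmetric part of $R^{1/2}T_QR^{1/2}$. Therefore
$$f(H_w^*)\le\operatorname{tr}(RT_QRT_Q^\top)\le\frac nL\sum_{j\in\mathcal I,\ nw_j\le LK}w_j\zeta_j,\qquad\zeta_j=(\Lambda u_j)^{-\tau}|Q^{\tau/2}T_Qy_j|^2 .$$
Since $|y_j|^2\le2K^2u_j$, Lemma 2.3 gives $\mathbf E\zeta_j\le CK^5\Lambda^{-\tau}$.

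Take $k=3/\rho$. By Hölder's inequality, the last sum is at most
$$\Big(\frac{LK}n\sum_{j\in\mathcal I}\zeta_j^k\Big)^{1/k},$$
which depends on $w$ only through $J$. The set $\mathcal I$ has at most $nK$ elements, and $(LK^2)^{1/k}\le K$. The Kahane–Khintchine inequality thus yields
$$\mathbf EF_J^2\le C\frac nLK^6\Lambda^{-\tau}.\tag{3.5}$$

*Step 3. The maximum over $J$.* By (3.3),
$$R_{ii}\le(H_w^*)_{ii}\le\frac{K^2}L\max_ju_j^{1-\tau}\le K^3\Lambda^{-4}.$$
Regard $D$ as a linear function of $\eta\in\mathbb R^n$. Then
$$\|R^{1/2}DR^{1/2}\|_{HS}^2\le\operatorname{tr}(DRD)\le2K^3\Lambda^{-4}|\eta|^2 .$$
So $F_J$, being a supremum of seminorms of $\eta$, is convex, and its squared Lipschitz constant is at most $2K^3\Lambda^{-4}$.

The logarithm of the number of possible sets $J$ is at most $(n\Lambda/L)\log(eKL/\Lambda)\le(n\Lambda/L)\log(eL)$. From (2.1) and (3.5),
$$\mathbf E\sup_wf(H_w^*)\le C\frac nL\big(K^6\Lambda^{-\tau}+K^3\Lambda^{-3}\log(eL)\big)\le C\frac nLK^{-6}.$$
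Here we used $\Lambda^\tau=K^{12}$. Together with (3.4), this proves (3.2) for $\varepsilon\le\rho/(4p)$. $\square$

Now fix a gauge $\psi$. Put $n_0=1$ for type (I) and $n_0=n$ for type (II). Let
$$\pi_j=n_0^{-1}\max(1,j/n_0)^{-2},\qquad\text{so that}\quad\sum_j\pi_j\le2 .$$
For $N\times N$ covariance matrices $A,A'$ define
$$\Delta_w(A,A')=\min\mathbf E\sum_jw_j(w_j/\pi_j)^\varepsilon(g_j-g_j')^2,\qquad\Delta=\sup_w\Delta_w ,$$
where the minimum is over couplings of $g\sim N(0,A)$ and $g'\sim N(0,A')$.

The cost is linear in the joint covariance matrix. Hence $\Delta_w$ and $\Delta$ are convex and positively homogeneous of degree one. The minimum is attained by $g=A^{1/2}g_0$, $g'=A'^{1/2}Og_0$, with $g_0$ standard normal and $O$ a suitable orthogonal matrix [6].

**Proposition 3.2.** *There is $\varepsilon\in(0,1/3)$, depending only on $p$ and the exponents of $\psi$, with the following property. If $V_1,\dots,V_n$ are i.i.d. vectors in $\mathbb R^N$ with*
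$$|V_i(j)|_p\le n^{-1/2}/\psi(j),\tag{3.6}$$
*then $A=\sum_iV_iV_i^\top$ satisfies $\mathbf E\,\Delta(A,\mathbf EA)\le C$.*

**Proof.** Let $A'$ be formed from an independent sample $V_1',\dots,V_n'$. By convexity, $\mathbf E\Delta(A,\mathbf EA)\le\mathbf E\Delta(A,A')$.

Let $\mathbf V$ be the matrix with columns $V_1,\dots,V_n,V_1',\dots,V_n'$. Exchanging $V_i$ and $V_i'$ whenever $\eta_i=-1$ shows that $(A,A')$ has the law of
$$\big(\tfrac12\mathbf V(I+D)\mathbf V^\top,\ \tfrac12\mathbf V(I-D)\mathbf V^\top\big).$$
Let $v_j$ be the $j$th row of $\mathbf V$ multiplied by $\max(1,j/n_0)^\varepsilon$. Using the couplings $\mathbf Vg_\pm/\sqrt2$, we obtain
$$\mathbf E\Delta(A,A')\le\mathbf E\sup_w\delta(H_w),\qquad H_w=\sum_jw_j(n_0w_j)^\varepsilon v_jv_j^\top .$$
The supremum is unchanged by a permutation of the $v_j$, and it is homogeneous of degree two in these vectors. Put $\nu_j=n_0^\kappa\|v_j\|_{\ell_p}$. By (3.6),
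$$|\nu_j|_p\le2(n_0/n)^\kappa\max(1,j/n_0)^\varepsilon/\psi(j).$$

*Type (II).* Choose $s$ with $a<1/s<\kappa$, and $\varepsilon\le\varepsilon_0(p,s)$ with $p(b-\varepsilon)>1$. By Minkowski's inequality, the r.v.
$$M=\Big(\frac1n\sum_{j\le n}\nu_j^s\Big)^{1/s}+\Big(\frac1n\sum_{j>n}\nu_j^p\Big)^{1/p}$$
satisfies $|M|_p\le C$. At most $n(t^{-s}+t^{-p})$ of the $\nu_j$ exceed $Mt$. So, once the $\nu_j$ are arranged in decreasing order, the vectors $v_j/(2M)$ satisfy (3.1). Lemma 3.1, applied conditionally on $\mathbf V$, bounds the expectation by $C\,\mathbf EM^2\le C$.

*Type (I).* Choose $s$ with $1/a<s<\min(p,1/\kappa)$, and $\varepsilon$ with $s(a-\varepsilon)>1$. Then $M=(\sum_j\nu_j^s)^{1/s}$ satisfies $|M|_p\le C$. We condition on $\mathbf V$, divide by $M$ and reorder, so that $\|v_j\|_{\ell_p}\le j^{-1/s}$.

Choose $\mu>1$ with $\chi=1/s-\mu\kappa>0$. By (2.5), with $\omega=j^{-\mu}$ and $K=1$,
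$$v_j=j^{-\chi}(y_j+z_j),\qquad\|y_j\|_\infty^2\le j^{-\mu},\qquad|z_j|\le1 .$$
The matrix $Q=I+\sum_jy_jy_j^\top$ has diagonal entries at most $C$. Lemma 2.1, with $T=T_Q$, gives
$$\sup_w\delta(H_w)\le8\max_jj^{-2\chi}\big(|T_Qy_j|^2+1\big).$$
By Lemma 2.3 with $\tau=0$ and the Kahane–Khintchine inequality, the r.v. $|T_Qy_j|^2$ have all moments bounded uniformly in $j$. Bounding the maximum by the $\ell_k$ norm with $k>1/(2\chi)$, we see that its mean is at most $C$. Averaging over $\mathbf V$ completes the proof. $\square$

## 4. Main result: a coupling with no logarithmic loss.

**Theorem 4.1.** *Let $p>2$ and let $\psi$ be a gauge. Let $\xi=(\xi(j))_{j\ge1}$ be a finite or infinite centered random sequence with $|\xi(j)|_p\le1$ for all $j$. Then $S_n$ and $S_\infty$ can be coupled so that*
$$\mathbf E\sup_j\frac{|S_n(j)-S_\infty(j)|}{\psi(j)}\le C,\tag{4.1}$$
*where $C$ depends only on $p$ and the exponents of $\psi$.*

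**Proof.** We first treat a finite number $N$ of coordinates. Let $\varepsilon$ be given by Proposition 3.2, and put $q=1/\varepsilon-1$.

*Step 1. The potential.* For $x\in\mathbb R^N$ let
$$\Phi(x)=\min_{u>\|x\|_\infty}\Big\{u+\frac1q\sum_j\pi_j\big[(u-x_j)^{-q}+(u+x_j)^{-q}\big]\Big\}.$$
The function in braces is jointly convex in $(u,x)$. Its minimizer $u=u(x)$ is determined by the condition that the numbers
$$w_j(x)=\pi_j\big[(u-x_j)^{-q-1}+(u+x_j)^{-q-1}\big]$$
add up to 1. By the implicit function theorem $u(x)$ is smooth. So $\Phi$ is smooth and convex, and its gradient is bounded. Also $\Phi(x)\ge\|x\|_\infty$ and $\Phi(0)\le3$.

Freezing $u$ at the value $u(x)$ gives a function that touches $\Phi$ from above at $x$. Since $(u\pm x_j)^{-1}\le(w_j/\pi_j)^\varepsilon$, it follows that
$$0\preceq\nabla^2\Phi(x)\preceq\varepsilon^{-1}\operatorname{diag}\big(w_j(w_j/\pi_j)^\varepsilon\big),\qquad w=w(x).\tag{4.2}$$
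In particular, for fixed $N$ the Hessian is bounded.

*Step 2. Sums with random signs.* Let $V_1,\dots,V_n$ be i.i.d. and satisfy (3.6). We claim that one can construct independent fair signs $\eta_i$ and a vector $G\sim N(0,n\,\mathbf EV_1V_1^\top)$ such that
$$\mathbf E\Big\|\sum_i\eta_iV_i-G\Big\|_\infty\le C,\tag{4.3}$$
and such that each of $(\eta_i)$ and $G$, taken separately, is independent of $(V_i)$.

Let $B_1,\dots,B_n$ be independent Brownian motions, independent of the $V_i$. Let $t_i$ be the exit time of $B_i$ from $(-1,1)$, and put $\eta_i=B_i(t_i)$. The $V_i$ are included in the initial $\sigma$-field. The martingale $M_t=\sum_iV_iB_i(t\wedge t_i)$ has covariation rate
$$A_t=\sum_i1_{\{t<t_i\}}V_iV_i^\top .$$
On an extended filtered space, $dM_t=A_t^{1/2}d\mathbf B_t$ for an $N$-dimensional Brownian motion $\mathbf B$. Put $\bar A_t=\mathbf EA_t$. Apply Proposition 3.2 to the vectors $1_{\{t<t_i\}}V_i$ and use homogeneity:
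$$\mathbf E\Delta(A_t,\bar A_t)\le C\,\mathbf P(t_1>t)^{2/p}\le Ce^{-ct}.\tag{4.4}$$

Fix $h>0$ and write $t^-=h\lfloor t/h\rfloor$. Define $G_t$ and $x_t=M_t-G_t$ successively on the intervals $[kh,(k+1)h)$ by
$$G_0=0,\qquad dG_t=\bar A_t^{1/2}O_t\,d\mathbf B_t .$$
Here $O_t$ is a measurably chosen orthogonal matrix that attains $\Delta_w(A_t,\bar A_t)$ for $w=w(x_{t^-})$.

By Lévy's theorem, $\int O_t\,d\mathbf B_t$ is a Brownian motion in our filtration. Hence $G=G_\infty$ is Gaussian and independent of $(V_i)$. Since $\mathbf Et_1=1$, its covariance is $\int_0^\infty\bar A_t\,dt=n\,\mathbf EV_1V_1^\top$.

Itô's formula and (4.2) give
$$\mathbf E\Phi(x_\infty)\le3+\frac1{2\varepsilon}\int_0^\infty\mathbf E\Delta(A_t,\bar A_t)\,dt+\int_0^\infty\mathbf E\Big[\|\nabla^2\Phi(x_t)-\nabla^2\Phi(x_{t^-})\|\operatorname{tr}(A_t+\bar A_t)\Big]dt .$$
As $h\to0$, the vectors $x_t$ stay bounded in $L_2$, and $x_t-x_{t^-}\to0$ in $L_2$. The Hessian is bounded and continuous, while $\operatorname{tr}(A_t+\bar A_t)$ is integrable in time and probability and does not depend on $h$. So the last integral tends to zero. For small $h$, (4.3) now follows from (4.4).

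*Step 3. General summands.* Put $Y(j)=n^{-1/2}\xi(j)/\psi(j)$. Place $2^k$ independent copies of $Y$ at the leaves of a binary tree. Descend from the root, choosing a child by independent fair signs $\eta^{(k)},\dots,\eta^{(1)}$. Let $Y^{(l)}$ be the average of the $2^l$ leaves below the vertex reached at height $l$. Then $Y^{(0)}$ has the law of $Y$, and
$$Y^{(0)}=Y^{(k)}+\sum_{l=1}^k\eta^{(l)}V^{(l)} .$$
Here $V^{(l)}$ is half the difference of the averages for the two children of that vertex. It is known before $\eta^{(l)}$ is chosen. The terms of this decomposition are uncorrelated. By the Marcinkiewicz–Zygmund inequality,
$$|V^{(l)}(j)|_p+|Y^{(l)}(j)|_p\le C2^{-l/2}|Y(j)|_p .$$

Take $n$ independent trees. For $l=k,\dots,1$ in turn, use Step 2 with fresh auxiliary randomness to generate the $n$ signs at height $l$ together with a Gaussian vector $G^{(l)}$. Conditionally on everything constructed earlier, these signs are independent and fair, and $G^{(l)}$ has a fixed law. The $n$ descents therefore have the correct joint law, and the vectors $G^{(l)}$ are independent. By scaling, the mean error at height $l$ is at most $C2^{-l/2}$.

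Add to $\sum_lG^{(l)}$ an independent centered Gaussian vector with the covariance of $\sum_iY_i^{(k)}$. The result has the law of $(S_\infty(j)/\psi(j))_{j\le N}$. The added vector and $\sum_iY_i^{(k)}$ both tend to zero in mean as $k\to\infty$, with $n$ and $N$ fixed. This proves (4.1) for finite $N$.

For infinite sequences, extend each finite coupling to a coupling of the whole sequences, and take a weak limit point in $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$. The cost of the first $N$ coordinates is lower semicontinuous, so the bound passes to the limit. Monotone convergence in $N$ finishes the proof. $\square$

**Remark 4.1.** For $p>4$ and $n$ coordinates, a gauge of type (II) gives $\mathbf E\|S_n-S_\infty\|_\infty\le C(p)$. The two vectors themselves may have mean norm of order $\sqrt{\log n}$.

The next lemma supplies all our lower bounds.

**Lemma 4.2.** *(a) Let $N\ge4n$ be a power of two. There is a centered vector $Z\in\{-1,1\}^N$ with $\mathcal W_n(Z;\ell_\infty^N)\ge1/4$.*

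*(b) There is a centered real r.v. $Z$ with $|Z|_p=1$ and $\mathcal W_n(Z;\mathbb R)\ge\frac14(4n)^{-\kappa}$.*

**Proof.** (a) Let $Z$ be a uniformly chosen row of an $N\times N$ Hadamard matrix, multiplied by a fair sign. Then $S_\infty$ is standard normal. Use the orthonormal basis formed by the normalized rows. In this basis $S_n$ has at most $n$ non-zero coordinates, and the coordinates $g_j$ of $S_\infty$ are again independent and standard normal. For every coupling,
$$\|S_n-S_\infty\|_\infty\ge N^{-1/2}|S_n-S_\infty|\ge\frac1N\Big(\sum_j|g_j|-\sqrt n\,|g|\Big).$$
The mean of the right side is at least $\sqrt{2/\pi}-1/2>1/4$.

(b) Let $Z=\pm(4n)^{1/p}$ with probability $1/(8n)$ each, and $Z=0$ otherwise. Then $\mathbf P(S_n\ne0)\le1/4$ and $|S_\infty|_2=(4n)^{-\kappa}$. For every coupling,
$$\mathbf E|S_n-S_\infty|\ge\mathbf E|S_\infty|1_{\{S_n=0\}}\ge\big(\sqrt{2/\pi}-\tfrac12\big)(4n)^{-\kappa}.\qquad\square$$

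## 5. The rate in terms of majorizing measures.

In this section $X$ is an arbitrary compact metric space of diameter 1. For a Borel probability measure $m$ on $X$ and a gauge $\psi$, put
$$\mathcal M(m,\psi)=\sup_{x\in X}\int_0^1\psi\Big(\frac1{m(B(x,r))}\Big)\,dr .$$

Suppose that this integral is finite. Then every centered r.f. satisfying (1.1) has a continuous version, and so does its Gaussian counterpart. Indeed, by Bednorz [4, Corollary 1], which extends [14], for $1<p'<p$ a separable version is a.s. Lipschitz with respect to
$$\max_{z\in\{x,y\}}\int_0^{d(x,y)}m(B(z,r))^{-1/p'}dr .$$
For $p'$ close to $p$, Hölder's inequality shows that this quantity tends to zero uniformly as $d(x,y)\to0$.

**Theorem 5.1.** *Let $p>2$. For every gauge $\psi$, every probability measure $m$ with $\mathcal M(m,\psi)<\infty$, and every $\xi\in\mathcal F_p$,*
$$\mathcal W_n(\xi;C(X))\le C\,\mathcal M(m,\psi).$$
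*The constant depends only on $p$ and the exponents of $\psi$.*

**Proof.** Write $\mathcal M=\mathcal M(m,\psi)$. Fix an integer $\Theta\ge2$, depending only on the exponents, such that $\psi(\Theta x)\ge4\psi(x)$ for all $x\ge1$. Put $r_0=1$. For $k\ge1$ put
$$r_k(x)=\min\{r\ge0:\ m(B(x,r))\ge\Theta^{-k}\}+\frac{2^{-k}\mathcal M}{\psi(\Theta^k)} .$$
If $r$ is less than this minimum, then $\Theta^k<1/m(B(x,r))$. Summing a geometric series under the integral, and noting that $\psi(1)\le\mathcal M$, we get
$$\sum_{k\ge0}r_k(x)\psi(\Theta^k)\le C\mathcal M.\tag{5.1}$$

Let $X_0=\{o\}$ consist of one point. For $k\ge1$, select disjoint balls $B(x,r_k(x))$ one at a time. At each step take a ball that misses the earlier ones and whose radius is at most twice the infimum of the radii of all such balls. This stops after at most $\Theta^k$ steps. The set $X_k$ of the chosen centers satisfies $d(x,X_k)\le3r_k(x)$ for all $x$.

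Assign to each $u\in X_k$, $k\ge1$, a nearest point $u'\in X_{k-1}$. List the functionals
$$f(o),\qquad\frac{f(u)-f(u')}{d(u,u')}\quad(u\in X_k,\ u\ne u')$$
as $\ell_1,\ell_2,\dots$, in order of increasing $k$. Those of level $k$ have index at most $2\Theta^k$, and $|\ell_j(\xi)|_p\le1$.

Given $x$ and $l$, let $x_l\in X_l$ be nearest to $x$, and put $x_k=x_{k+1}'$ for $k<l$. Then $d(x,x_k)\le2d(x,x_{k+1})+3r_k(x)$, so
$$d(x,x_k)\le3\sum_{i\ge k}2^{i-k}r_i(x).$$
By (5.1) and the choice of $\Theta$,
$$\sum_{k=1}^ld(x_k,x_{k-1})\,\psi(2\Theta^k)\le C\mathcal M .$$
Letting $l\to\infty$, we find that every continuous $f$ satisfies
$$\sup_x|f(x)|\le C\mathcal M\sup_j|\ell_j(f)|/\psi(j).$$

Apply Theorem 4.1 to the sequence $(\ell_j(\xi))$. Its coupling lifts to a coupling of the fields, by drawing each field from its conditional law given its sequence. It remains to take $f=S_n-S_\infty$. $\square$

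## 6. Exact order in Hölder spaces.

Assume that for some probability measure $m$ and some $\theta>0$,
$$m(B(x,r))\ge c_1r^\theta,\qquad x\in X,\ 0<r\le1.\tag{6.1}$$
This is the type of condition used in [16, Theorem 3.1]. The space is *Ahlfors $\theta$-regular* if, in addition, $m(B(x,r))\le c_2r^\theta$ in the same range. It is *doubling* if every ball is covered by a bounded number of balls of half the radius. Ahlfors regular spaces are doubling.

**Theorem 6.1.** *Let $p>2$, let (6.1) hold, and let $0\le\beta<1-\theta/p$. If $\beta>0$, assume also that $X$ is doubling. Put $\gamma=(1-\beta)/\theta$.*

*(a) If $\gamma\ne\kappa$, then $\mathcal W_n(\xi;H^o_\beta)\le Cn^{-\min(\gamma,\kappa)}$ for all $\xi\in\mathcal F_p$ and all $n$. If $\gamma=\kappa$, the bound $C_an^{-a}$ holds for every $a<\kappa$.*

*(b) If $X$ is Ahlfors $\theta$-regular, then for every $n$,*
$$\sup_{\xi\in\mathcal F_p}\mathcal W_n(\xi;H^o_\beta)\ge cn^{-\min(\gamma,\kappa)} .$$

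**Proof.** (a) Note that $\gamma>1/p$. First let $\beta=0$ and apply Theorem 5.1.

If $\gamma>\kappa$, take a gauge of type (I) with $\max(1/p,\kappa)<a<\gamma$. Then $\mathcal M\le Cn^{-\kappa}\int_0^1r^{-\theta a}dr\le Cn^{-\kappa}$.

If $\gamma<\kappa$, take a gauge of type (II) with $1/p<b<\gamma<a<\kappa$. Then
$$\mathcal M\le C\int_0^\infty\min\{(nr^\theta)^{-a},(nr^\theta)^{-b}\}\,dr=Cn^{-1/\theta}.$$

If $\gamma=\kappa$, take type (II) with $b=a$ close to $\kappa$. Then $\mathcal M\le Cn^{-a}$.

Now let $\beta>0$. For $k\ge0$ let $X_k$ be a maximal $2^{-k}$-separated set. By (6.1) it has at most $C2^{k\theta}$ points. Call $(u,v)$ a pair of level $k$ if $u,v\in X_k\cup X_{k+1}$ and $d(u,v)\le3\cdot2^{-k}$. By doubling, there are at most $C2^{k\theta}$ such pairs.

List $f(o)$, for a fixed $o\in X_0$, and then the functionals $2^k(f(u)-f(v))/3$ in order of level, as $\ell_1,\ell_2,\dots$. Again $|\ell_j(\xi)|_p\le1$. The functionals of level $k$ have index $j\le C2^{k\theta}$.

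If $2^{-k-1}<d(x,y)\le2^{-k}$, join each of $x$ and $y$ to its nearest points in $X_l$, $l\ge k$, and join the two points of $X_k$ to each other. Summing the resulting geometric series gives, for continuous $f$,
$$\|f\|_\beta\le C\sup_jj^{-\gamma}|\ell_j(f)|.\tag{6.2}$$
Since $\gamma p>1$, the right side has a finite $p$th moment for $f=\xi$ and for $f=S_\infty$. The same is true for a slightly larger $\beta$, so both fields lie in $H^o_\beta$ a.s.

Theorem 4.1 and (6.2) give
$$\mathcal W_n\le C\sup_jj^{-\gamma}\psi(j).$$
For $\gamma>\kappa$ take type (I) with $a=\gamma$. For $\gamma<\kappa$ take type (II) with $b=a=\gamma$. For $\gamma=\kappa$ take type (II) with $b=a$ close to $\kappa$.

(b) The constant field $\xi\equiv Z$, with $Z$ from Lemma 4.2(b), gives the lower bound $cn^{-\kappa}$.

For the bound $cn^{-\gamma}$, let $N\in[4n,8n)$ be a power of two. By regularity there is $A>1$ such that each annulus $\{y:r\le d(x,y)\le Ar\}$ with $Ar\le1$ is non-empty. For $r=cn^{-1/\theta}$ with small $c$, regularity also provides points $x_1,\dots,x_N$ at mutual distances greater than $3Ar$. With $Z$ from Lemma 4.2(a), put
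$$\xi(x)=\sum_{j\le N}Z(j)\,\big(r-d(x,x_j)\big)_+ .$$
Every path is 1-Lipschitz and bounded by 1, so $\xi\in\mathcal F_p$.

Comparing the value at $x_j$ with the value at a point of its annulus, we get
$$\Big\|\sum_jz_j\big(r-d(\cdot,x_j)\big)_+\Big\|_\beta\ge A^{-\beta}r^{1-\beta}\max_j|z_j| .$$
Hence $\mathcal W_n\ge A^{-\beta}r^{1-\beta}/4\ge cn^{-\gamma}$. $\square$

**Example 6.1.** Let $X=[0,1]^k$ with $d(x,y)=\|x-y\|_\infty^\alpha$, $0<\alpha\le1$. Then (1.1) is Kolmogorov's condition. Consider the ordinary Hölder norm of order $\alpha'$, where $0\le\alpha'<\alpha-k/p$. The worst-case error has the order
$$n^{-\min\{(\alpha-\alpha')/k,\ \kappa\}},$$
unless the two exponents are equal.

**Remark 6.1.** Suppose that (1.1) is replaced by the same bounds in a Grand Lebesgue norm $\sup_{p\ge2}|\cdot|_p/\varphi(p)$, where $\varphi$ is finite and bounded away from zero. Subgaussian fields are an example. If $X$ is Ahlfors regular and $0<\gamma<1/2$, the worst-case order is exactly $n^{-\gamma}$. For the upper bound, choose $p$ with $1/p<\gamma<\kappa$. For the lower bound, observe that the field constructed above has bounded Lipschitz paths.

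## 7. Exact order in rectangle Hölder spaces.

Let $f$ be continuous on $[0,1]^k$ and vanish whenever one of its arguments is zero. Let $\Box f(x,y)$ be its mixed difference over the rectangle with opposite vertices $x$ and $y$. For $\vec\beta\in(0,1)^k$ put
$$\|f\|_{\vec\beta}=\sup\frac{|\Box f(x,y)|}{\prod_i|x_i-y_i|^{\beta_i}} ,$$
the supremum being over non-degenerate rectangles. Let $H^o_{\vec\beta}$ be the closure of the smooth functions of this kind. Up to equivalence of norms, this is a subspace of the rectangle Hölder space of [16, Section 5] with a power modulus.

Let $\mathcal F_p(\vec\alpha)$ be the class of centered continuous r.f. that vanish in the same way and satisfy
$$|\Box\xi(x,y)|_p\le\prod_i|x_i-y_i|^{\alpha_i}.$$

**Theorem 7.1.** *Let $p>2$ and $0<\beta_i<\alpha_i<1$. Suppose that $\gamma=\min_i(\alpha_i-\beta_i)>1/p$, and let $M$ be the number of indices at which the minimum is attained. Then, for $n\ge2$,*
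$$\sup_{\xi\in\mathcal F_p(\vec\alpha)}\mathcal W_n(\xi;H^o_{\vec\beta})\asymp\begin{cases}\big(n^{-1}\log^{M-1}n\big)^\gamma,&\gamma<\kappa,\\[2pt] n^{-\kappa},&\gamma>\kappa,\end{cases}$$
*with constants depending only on $p,\vec\alpha,\vec\beta$.*

**Proof.** Use the Faber–Schauder system on $[0,1]$. Level 0 consists of the function $t$, and level $l\ge1$ consists of $2^{l-1}$ tents of height one. Form the tensor products of these functions. Denote them by $\phi_j$, their levels by $l(j)\in\mathbb Z_+^k$, and their coefficient functionals by $c_j$.

Ciesielski's theorem [11] states that, for $0<\beta<1$, the $\beta$-Hölder seminorm of a continuous function of one variable vanishing at zero is equivalent to $\sup_j2^{l(j)\beta}|c_j(f)|$. Applying it in each variable in turn gives
$$\|f\|_{\vec\beta}\asymp\sup_j2^{\langle l(j),\vec\beta\rangle}|c_j(f)|,\tag{7.1}$$
and likewise for $\vec\alpha$.

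Each $c_j$ is an average of signed mixed differences over rectangles with sides $2^{-l_i(j)}$. So the functionals $\ell_j=2^{\langle l(j),\vec\alpha\rangle}c_j$ satisfy $|\ell_j(\xi)|_p\le1$, and
$$\|f\|_{\vec\beta}\asymp\sup_j\sigma_j|\ell_j(f)|,\qquad\sigma_j=2^{-\langle l(j),\vec\alpha-\vec\beta\rangle}.$$

The number of $j$ with $\sigma_j\ge2^{-u}$ is of order $2^{u/\gamma}(1+u)^{M-1}$. To see this, sum $2^{l_1+\dots+l_k}$ first over the $M$ minimizing directions; the remaining sums converge geometrically. Numbering the $\sigma_j$ in decreasing order, we thus have
$$\sigma_j\asymp\big(j^{-1}\log^{M-1}(2j)\big)^\gamma .$$
As $\gamma p>1$, the sequence $(\sigma_j)$ is in $\ell_p$. Hence $\sigma_j\ell_j(f)\to0$ a.s. for $f=\xi$ and for $f=S_\infty$, and both fields lie in $H^o_{\vec\beta}$.

Theorem 4.1 gives $\mathcal W_n\le C\sup_j\sigma_j\psi(j)$. If $\gamma<\kappa$, a gauge of type (II) with $1/p<b<\gamma<a<\kappa$ makes this at most $C\sigma_n$. If $\gamma>\kappa$, a gauge of type (I) with $\max(1/p,\kappa)<a<\gamma$ makes it at most $Cn^{-\kappa}$.

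The field $Zx_1\cdots x_k$, with $Z$ from Lemma 4.2(b), gives the lower bound $cn^{-\kappa}$.

For the other lower bound, let $(Z(j))_{N\le j<2N}$, for $N=1,2,4,\dots$, be independent vectors constructed as in Lemma 4.2(a). Put
$$\xi=c\sum_jZ(j)\,2^{-\langle l(j),\vec\alpha\rangle}\phi_j .$$
The series converges uniformly. By (7.1) for $\vec\alpha$, every path has $\|\xi\|_{\vec\alpha}\le1$ if $c$ is small, so $\xi\in\mathcal F_p(\vec\alpha)$. The block with $4n\le N<8n$ gives $\mathcal W_n\ge c\sigma_{2N}\ge c'\sigma_n$. $\square$

**Remark 7.1.** The last field is bounded and does not depend on $n$. So, for $\gamma<\kappa$, a single distribution has the order of Theorem 7.1 for all $n$.

**Remark 7.2.** We have not found the exact order when $\gamma=\kappa$. In that case Theorem 6.1 places the worst-case error on an Ahlfors regular space between $cn^{-\kappa}$ and $n^{-\kappa+o(1)}$.
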